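\documentclass[draftcls, 11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\df}{\stackrel{\mbox{\scriptsize def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}

\begin{document}

\title{The Minimum Volume of a Union of Balls with the Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the isoperimetric problem for the rank metric: how few $m\times n$ matrices over $\mathrm{GF}(q)$ can be covered by $K$ balls with rank radius $\rho$ and distinct centers? For $0<\rho<n\le m\le n+2^{(n-\rho)/2}$, and in particular for square matrices, we determine this minimum for every $K$ up to a factor $q^c$, where $c$ is an absolute constant. For larger $m$, the same result holds whenever $mn-\log_qK\le n^2+n2^{(n-\rho)/2}$. The minimum follows a staircase in $\log_q K$, and it is attained up to this factor by codes which take few values on a submatrix. We deduce an approximate analogue of Harper's theorem for square matrices and, when $m\le n+2^{(n-\rho)/2}$, the corresponding estimate for constant-dimension codes.
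\end{abstract}

\begin{IEEEkeywords}
Rank metric codes, geometrical properties, isoperimetric inequality, covering, constant-dimension codes.
\end{IEEEkeywords}

\section{Introduction}

Codes with the rank metric are used in storage, cryptography, space-time coding, and error control for random network coding (see \cite{GY08,SKK08} and their references). Many questions about them concern the volume of a union of balls. For instance, the matrices covered by a code form such a union, and so do the received words accepted by a bounded distance decoder. Gadouleau and Yan \cite{GY09} computed the intersection of two balls, bounded from above the volume of the union of any $K$ balls, and applied both results to covering codes. The order of magnitude of the largest volume is easy to find. If a ball has volume $v(\rho)$, then $K$ random centers cover at least $(1-1/e)\min\{Kv(\rho),q^{mn}\}$ matrices on average.

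The smallest volume is harder to find. It is the coverage which a code is guaranteed by its cardinality alone, and determining it is the vertex-isoperimetric problem of the space. Harper \cite{Harper} solved this problem for the binary Hamming metric. For subspaces, Chowdhury and Patk\'os \cite{CP} proved a lower bound on shadows. The expansion of pseudorandom sets of subspaces and of matrices is studied in \cite{KMS,EKL,EvKL}, by methods which lose constant factors in the exponents. We are not aware of an earlier sharp lower bound for arbitrary sets in the rank metric.

In this paper, we give such a bound. Let $0<\rho<n\le m$, and let $U_\rho(K)$ be the minimum volume of the union of $K$ balls with radius $\rho$ and distinct centers in $\mathrm{GF}(q)^{m\times n}$. Write $y=mn-\log_qK$, $u_+=\max\{u,0\}$, and
\begin{equation}\label{eq:S}
S(y)\df\min\Big\{y,\ \min_{\rho\le a\le m,\ \rho\le b\le n}\big[\rho(a+b-\rho)+(y-ab)_+\big]\Big\},
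\end{equation}
where $a$ and $b$ are integers. We prove that, for an absolute constant $c$,
\begin{equation}\label{eq:main}
q^{-c}\,Kq^{S(y)}\le U_\rho(K)\le 8\,Kq^{S(y)}
\end{equation}
whenever
\begin{equation}\label{eq:range}
y\le n^2+n2^{(n-\rho)/2}.
\end{equation}
Condition (\ref{eq:range}) holds for every $K$ if $m\le n+2^{(n-\rho)/2}$. Over a fixed field, (\ref{eq:main}) therefore solves the isoperimetric problem for square matrices up to a constant factor, for all dimensions, radii, and cardinalities. The constant $c$ is large and we do not optimize it. We do not determine $U_\rho(K)$ outside the range (\ref{eq:range}).

The upper bound comes from a simple construction. For the lower bound, we add a random error of rank $\rho$ to a random codeword, and we bound the uncertainty about the codeword by shortening the code one row or one column at a time. Section~\ref{sec:geo} develops this recursion, and Section~\ref{sec:bounds} solves it.

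\section{Preliminaries}

Let $F=\mathrm{GF}(q)$. The rank distance between two matrices is the rank of their difference. A code is any nonempty subset $C\subseteq F^{a\times b}$, and $B_\rho(C)$ is the union of the balls with radius $\rho$ around its codewords. The function $\log$ and the entropy $H$ are taken to base $q$. The \emph{redundancy} of $C$ is $ab-\log|C|$. An absolute constant does not depend on $q$, $\rho$, the dimensions, or the code.

We often use $\prod_{i\ge1}(1-q^{-i})>1/4$. It implies ${a\brack r}<4q^{r(a-r)}$ for the Gaussian binomial. By \cite[Lemma 5]{GY08}, the volume of a ball with radius $r\le\min\{a,b\}$ in $F^{a\times b}$ satisfies
\begin{equation}\label{eq:ball}
q^{r(a+b-r)}\le v(r)<4q^{r(a+b-r)}.
\end{equation}

For $2\rho\le j\le m+n$, let $y_j$ be the largest product $ab$ in (\ref{eq:S}) with $a+b=j$. Then $y_{2\rho}=\rho^2$ and $y_{j+1}-y_j=\min\{\lceil j/2\rceil,n\}\ge\rho$. It follows that $S(y)=y$ for $y\le\rho^2$, and that
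\begin{equation}\label{eq:stair}
S(y)=\rho(j-\rho)+\min\{y-y_j,\rho\}\qquad\text{for } y_j\le y\le y_{j+1}.
\end{equation}
Thus $S$ is a nondecreasing staircase with slopes $1$ and $0$.

\section{Geometrical properties of unions of balls}\label{sec:geo}

Throughout this section, $C\subseteq F^{a\times b}$ has redundancy $y$, and $a,b\ge\rho$. Let $\bX$ be uniform on $C$, let $\bE$ be an independent uniform matrix of rank $\rho$, and let $\bY=\bX+\bE$. Given $\bE$, choose independently a uniform complement $P$ of $\ker\bE$ in $F^b$ and a uniform complement $Q$ of $\ker\bE^T$ in $F^a$. We define the \emph{gain} of $C$ as
\[
G(C)\df\rho(a+b-\rho)-H(\bX\mid\bY,P,Q).
\]
The gain is invariant under translation, change of bases, and transposition.

\begin{lemma}\label{lem:gain}
We have $\log|B_\rho(C)|\ge\log|C|+G(C)-2$. If $\min\{a,b\}=\rho$, then $G(C)\ge y$. If $C$ is partitioned into $C_1$ and $C_2$, then $G(C)\ge\sum_i\frac{|C_i|}{|C|}G(C_i)-1$.
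\end{lemma}

\begin{IEEEproof}
Given $P$ and $Q$, and in suitable bases, $\bE$ is uniform among the matrices of rank $\rho$ whose leading $\rho\times\rho$ block is invertible. There are more than $q^{\rho(a+b-\rho)}/4$ of these. The first claim follows from
\[
\log|B_\rho(C)|\ge H(\bY\mid P,Q)=\log|C|+H(\bE\mid P,Q)-H(\bX\mid\bY,P,Q).
\]
The second claim follows from $H(\bX\mid \bY,P,Q)\le\log|C|$. For the third, reveal the part containing $\bX$, which has entropy at most $1$.
\end{IEEEproof}

We now define a random shortening of $C$. For $\bv\in F^b$ and $\bw\in F^a$, let $p(\bv,\bw)=q^a\Pr(\bX\bv=\bw)$. Choose a uniform nonzero $\bv$ independently of $\bX$, and set
\[
p=p(\bv,\bX\bv),\qquad x=\log p .
\]
After a translation, the codewords which agree with $\bX$ on $\bv$ are linear maps on $F^b/\langle\bv\rangle$. They form the \emph{shortened code} $C'\subseteq F^{a\times(b-1)}$. Its redundancy is $y-x$, and $\log|C'|=\log|C|-(a-x)$.

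We write $\E_0$ for expectations in which $p$ stands for $p(\bv,\bw)$ with $\bw$ uniform and independent of $\bv$. Then $\E_0p=1$ and $\E f(p)=\E_0[pf(p)]$. In particular,
\begin{equation}\label{eq:x}
x\le a,\qquad \E x\ge0,\qquad \E q^{-x}\le1 .
\end{equation}

The next lemma is our basic recursion. Like the leftover hash lemma \cite{ILL}, it only uses the distribution of one false candidate at a time. Define
\[
R_\beta(p)\df\frac{q^\rho\,[1+\beta(p-1)]}{q^\rho+\beta(p-1)}.
\]

\begin{lemma}\label{lem:step}
If $b>\rho$ and $0\le\beta\le1$, then $G(C)\ge\E[\log R_\beta(p)+G(C')]$.
\end{lemma}

\begin{IEEEproof}
Choose a uniform nonzero coset $V$ of $P$, and let $\bv$ be the unique vector in $V\cap\ker\bE$. Then $\bv$ is a uniform nonzero vector independent of $\bX$, and
\begin{equation}\label{eq:chain}
H(\bX\mid\bY,P,Q)=H(\bX\mid\bY,P,Q,V)\le H(\bv\mid\bY,V)+H(\bX\mid\bY,P,Q,\bv).
\end{equation}
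Condition on $\bv$ and on $\bY\bv=\bX\bv$. Then $\bX$ is uniform on a translate of $C'$, and $\bE$ is a uniform map of rank $\rho$ on $F^b/\langle\bv\rangle$. The image of $P$ in this quotient is a uniform complement of the kernel of that map. Hence the last term of (\ref{eq:chain}) is at most $\rho(a+b-1-\rho)-\E G(C')$. It remains to show that $H(\bv\mid\bY,V)\le\rho-\E\log R_\beta(p)$.

Let $\phi(\bu,\bw)=1+\beta(p(\bu,\bw)-1)$ and $\phi=\phi(\bv,\bX\bv)$. Assign to each $\bu\in V$ a probability proportional to $\phi(\bu,\bY\bu)$. Gibbs' inequality gives
\[
H(\bv\mid\bY,V)\le\E\log\frac{\sum_{\bu\in V}\phi(\bu,\bY\bu)}{\phi}.
\]
Given $\bX$, $\bv$, and $V$, the vector $\bE\bu$ is a uniform nonzero vector for each $\bu\in V\setminus\{\bv\}$. Thus $\phi(\bu,\bY\bu)$ has conditional mean $1+\frac{1-\phi(\bu,\bX\bu)}{q^a-1}$. By the concavity of the logarithm,
\begin{equation}\label{eq:jensen}
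H(\bv\mid\bY,V)\le\E\log\frac{\phi+q^\rho-1}{\phi}+\frac{q^\rho-1}{(q^a-1)\ln q}\,\E\frac{1-\phi'}{\phi+q^\rho-1},
\end{equation}
where $\phi'=\phi(\bu,\bX\bu)$ for a uniform $\bu\in V\setminus\{\bv\}$.

The first term of (\ref{eq:jensen}) equals $\rho-\E\log R_\beta(p)$. By symmetry, $\phi'$ has the same distribution as $\phi$, so the rearrangement inequality gives
\[
\E\frac{1-\phi'}{\phi+q^\rho-1}\le\E\frac{1-\phi}{\phi+q^\rho-1}=\beta\,\E_0\Big[(1-p)\,\frac{p}{q^\rho-\beta+\beta p}\Big].
\]
The last fraction is increasing in $p$, and $\E_0[1-p]=0$. Hence the second term of (\ref{eq:jensen}) is nonpositive.
\end{IEEEproof}

Since $R_\beta<q^\rho$, one shortening contributes less than $\rho$ to the gain, however much redundancy it consumes. We therefore need to know that $x$ is rarely large.

\begin{lemma}\label{lem:tail}
For all $u>0$, $\Pr(x>u)\le q^{1-b+(y+2)/u}$.
\end{lemma}

\begin{IEEEproof}
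Let $\pi=\Pr(x>u)$ and $l=\lceil(y+2)/u\rceil$. It suffices to prove $\pi<q^{l-b}$, so suppose the contrary. Choose nonzero vectors $\bv_1,\dots,\bv_l$ uniformly and independently. Let $\sigma$ be the probability that they are linearly independent and that $p(\bv_i,\bX\bv_i)>q^u$ for all $i$.

The proportion of pairs $(\bv,\bw)$ with $\bv\ne{\bf 0}$ and $p(\bv,\bw)>q^u$ is at most $\pi q^{-u}$. If $\bX$ were uniform on $F^{a\times b}$, we would thus have $\sigma\le(\pi q^{-u})^l$. As $C$ has density $q^{-y}$, we obtain $\sigma\le q^{y-ul}\pi^l\le\pi^l/4$.

On the other hand, let $\pi_{\bX}=\Pr(x>u\mid\bX)$. Choosing the vectors in turn and applying Jensen's inequality to the convex product below, we find
\[
\sigma\ge\E\prod_{i=0}^{l-1}(\pi_{\bX}-q^{i-b})_+\ge\prod_{i=0}^{l-1}(\pi-q^{i-b})>\pi^l/4,
\]
which is a contradiction.
\end{IEEEproof}

The recursion will end at one of two kinds of codes. Codes of the first kind are so dense that they cover a large part of the space.

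\begin{lemma}\label{lem:dense}
For each $\gamma\ge0$ there is a constant $c_\gamma$, depending only on $\gamma$, such that $y\le(\rho+\gamma)^2$ implies $G(C)\ge y-c_\gamma$.
\end{lemma}

\begin{IEEEproof}
Shorten $C$ repeatedly, always reducing a longest side, until one side equals $\rho$. Lemma~\ref{lem:gain} and Lemma~\ref{lem:step} with $\beta=0$ give $G(C)\ge0$, which suffices for $\rho<8$. Let $\rho\ge8$ and take $\beta=1$. Since $\log R_1(p)=x-\log(1+q^{-\rho}(p-1))$, we obtain
\begin{equation}\label{eq:sum}
y-G(C)\le\sum_{\text{steps}}\E\log\big(1+q^{-\rho}(p-1)\big).
\end{equation}

For each $j\ge1$, the longest side equals $\rho+j$ in at most two steps. Consider such a step, and let $u_j=\max\{\rho-j/4,\rho/2\}$, so that $\rho^2/u_j\le\rho+j/2$. By (\ref{eq:x}) and Markov's inequality, the current redundancy exceeds $y+j$ with probability at most $2^{-j}$. If it does not, the exponent in Lemma~\ref{lem:tail} for $u=u_j$ is at most $\gamma'-j/4$, where $\gamma'=\gamma^2+4\gamma+2$. Hence $\Pr(x>u_j)\le2^{-j}+2^{\gamma'-j/4}$. The logarithm in (\ref{eq:sum}) is at most $j+1$, because $x\le\rho+j$. The events $x>u_j$ thus contribute a bounded amount to (\ref{eq:sum}).

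On the event $x\le u_j$, we bound the logarithm by $q^{-\rho}(p-1)/\ln q$. For $j\le2\rho$, this is at most $2^{1-j/4}$, which is summable. For $j>2\rho$, let $M=q^{\rho/2}$. Given the current code,
\[
\E[(p-1)1_{p\le M}]\le\E_0[(p-1)^21_{p\le M}]\le2M\,\E_0[p\ln p-p+1]=2M\ln q\;\E x .
\]
The sum of $\E x$ over all steps is at most $y$. These steps therefore contribute at most $2^{1-\rho/2}(\rho+\gamma)^2$, which is bounded in terms of $\gamma$.
\end{IEEEproof}

Codes of the second kind take so few values in most directions that their balls hardly overlap.

\begin{lemma}\label{lem:thin}
Let $a=b=\rho+t$ with $t\ge5$. For each nonzero $\bv\in F^a$, let $T_{\bv}$ and $T'_{\bv}$ be sets of at most $q^{t/5}$ vectors. Suppose that every codeword ${\bf M}$ satisfies ${\bf M}\bv\in T_{\bv}$ for at least $3/4$ of the nonzero $\bv$, and ${\bf M}^T\bv\in T'_{\bv}$ for at least $3/4$ of the nonzero $\bv$. Then $G(C)\ge\rho(2a-\rho)-c'$ for an absolute constant $c'$.
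\end{lemma}

\begin{IEEEproof}
Set $T_{\bf 0}=\{{\bf 0}\}$. For every $\bv$, each vector of $C\bv=\{{\bf M}\bv:{\bf M}\in C\}$ belongs to $T_{\bu}+T_{\bv-\bu}$ for at least half of all $\bu$. Hence $|C\bv|\le2q^{2t/5}$, and likewise $|C^T\bv|\le2q^{2t/5}$. Let $D=\ker\bE$. Since $\bX$ and $\bY$ agree on $D$,
\[
H(\bX\mid\bY,P,Q)\le H(D\mid\bY,P)+H\big(\bX\bigm| D,\bX|_D\big).
\]

For the first term, fix $t$ cosets of $P$ forming a basis of $F^a/P$. The space $D$ is determined by its vector in each of them. This vector satisfies $\bY\bv\in C\bv$. The expected number of other vectors of the coset with this property is at most $(q^\rho-1)\,2q^{2t/5}/(q^a-1)\le2q^{-3t/5}$. Thus the first term is at most $t\log(1+2q^{-3t/5})$.

For the second term, suppose that another codeword agrees with $\bX$ on $D$. Then, for at least half of all $\bu$, the set $C^T\bu-\bX^T\bu$ contains a nonzero vector orthogonal to $D$. For a fixed $\bu$, this has probability at most $2q^{-3t/5}$. Hence $\bX|_D$ determines $\bX$, except with probability at most $4q^{-3t/5}\le1/2$. As $\bX|_D$ takes at most $(2q^{2t/5})^t$ values for each $D$, it follows that $\log|C|\le1+t+t^2$. The second term is therefore at most $4q^{-3t/5}(1+t+t^2)$. Both terms are bounded by absolute constants.
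\end{IEEEproof}

\section{Bounds on the minimum volume}\label{sec:bounds}

We return to $F^{m\times n}$ with $0<\rho<n\le m$, and begin with the upper bound.

\begin{proposition}\label{prop:upper}
For $1\le K\le q^{mn}$ and $y=mn-\log K$, we have $U_\rho(K)\le8Kq^{S(y)}$.
\end{proposition}

\begin{IEEEproof}
Clearly $U_\rho(K)\le q^{mn}=Kq^y$. Let $a$ and $b$ be as in (\ref{eq:S}), and select $\lceil q^{ab-y}\rceil\le2q^{(ab-y)_+}$ values for the leading $a\times b$ block. At least $K$ matrices have one of these blocks, and we take $K$ of them as centers. The block of a covered matrix is within distance $\rho$ of a selected value. By (\ref{eq:ball}), the number of covered matrices is at most
\[
2q^{(ab-y)_+}\cdot4q^{\rho(a+b-\rho)}\cdot q^{mn-ab}=8Kq^{\rho(a+b-\rho)+(y-ab)_+}.
\]
\end{IEEEproof}

For the lower bound, we apply Lemma~\ref{lem:step} an unbounded number of times, so we cannot afford a constant loss at each step. We avoid this loss by replacing $S$ with a smooth function $\Phi$ adapted to $R_\beta$.

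Let $c_1=100$ and $c_2=10^5c_1$, and fix an integer $W$ with
\begin{equation}\label{eq:W}
(W/16-1)/32\ge c_1+c_2+2.
\end{equation}
Let $\tau_0\ge2W$ be a sufficiently large absolute constant. We assume for now that $n-\rho\ge\tau_0$, and we set $\delta=2^{-(n-\rho)/2}$ and $\omega=\min\{W,\rho/2\}$.

We first tilt the steps of the staircase. For $j\ge j_0\df2\rho+4W$, define
\[
z_{j_0}=(\rho+2W)^2,\qquad d_j=\min\{\lceil j/2\rceil,n+\delta\},\qquad z_{j+1}=z_j+d_j .
\]
Let $\xi(u)=0$ for $u<0$, let $\xi(u)=1$ for $0\le u<z_{j_0}$, and let
\[
\xi(u)=\begin{cases}1-\omega/\rho,& z_j\le u<z_j+\rho,\\ \omega/(d_j-\rho),& z_j+\rho\le u<z_{j+1}.\end{cases}
\]
The first of these two values is at least $1/2$, and the second is at most $1/2$. Let $\Psi(y)=\int_{-\infty}^y\xi$, and let $Z$ be a random variable with $\Pr(Z>u)=1/(1+q^u)$. We define
\[
\Phi(y)\df\E\Psi(y+Z)=\int\frac{\xi(u)}{1+q^{u-y}}\,du .
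\]
Then $0<\Phi'\le1$ and $|\Phi-\Psi|\le\E|Z|\le2$. We have $\Psi(z_j)=\rho(j-\rho)+4W^2$, and $z_j=y_j$ for $j\le2n$. Hence, for $y\ge0$ and integers $a$ with $\rho+2W\le a\le n$,
\begin{equation}\label{eq:Phiup}
\Phi(y)\le y+2,\qquad\Phi(a^2)\le\rho(2a-\rho)+4W^2+2 .
\end{equation}
Suppose that $y$ satisfies (\ref{eq:range}) and that $y_j\le y\le y_{j+1}$ with $j\ge j_0$. Then $0\le z_j-y_j\le\delta(j-2n)_+\le1$, and (\ref{eq:stair}) gives $\Psi(y)\ge S(y)+4W^2-W-1$. For $y\le z_{j_0}$, we have $\Psi(y)=y\ge S(y)$. Thus
\begin{equation}\label{eq:Philow}
\Phi(y)\ge S(y)-2\qquad\text{under (\ref{eq:range}).}
\end{equation}

The proof of the next lemma uses the classical exponential representation of Pick functions \cite{AD}. We derive the special case that we need.

\begin{lemma}\label{lem:pot}
Let $k=\sqrt y\ge\rho+\tau_0+3$, $d=\min\{k-3,n\}$, $\tau=d-\rho$, and $g(x)=\Phi(y)-\Phi(y-x)$.
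\begin{enumerate}
\item There exists $\beta\in[0,1]$ such that $g(x)\le\log R_\beta(q^x)+(x-d)_+$ for all real $x$.
\item For all real $x$, $g(x)\le\min\{x_+,\rho\}+(x-d)_+$.
\item If $\rho\ge2W$ and $\rho/2\le x\le d-\tau/8$, then $g(x)\le\min\{x,\rho\}-W/16+1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first show that, for $0\le x\le d$,
\begin{equation}\label{eq:g}
g(x)\le\min\Big\{\Big(1-\frac\omega\rho\Big)x,\ \rho-\frac{\omega}{2\tau}\big(d-x+2^{-\tau/2}\big)\Big\}+2\tau2^{-\tau}.
\end{equation}
We have $g(x)=\E\int_u^{u+x}\xi$, where $u=y-x+Z$. The event $|Z|>k$ contributes at most $2k2^{-k}\le2\tau2^{-\tau}$. Otherwise $(k-3/2)^2\le u\le k^2+k$, so $z_j\le u<z_{j+1}$ for some $j\ge j_0$.

From $z_{j+1}\le(j+1)^2/4$ we get $j/2>k-2$, and so $d_j\ge\min\{k-2,n+\delta\}\ge d+2^{-\tau/2}$. From $z_j\le k^2+k$ we get $\min\{j/2,n\}\le k+1/2$, and so $d_{j+1}\le d+5$. Therefore
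\[
\omega/(2\tau)\le\xi\le1-\omega/\rho\qquad\text{on }[z_j,z_{j+2}).
\]
Moreover, $\int_u^{u+d_j}\xi\le\rho$, since $\xi$ has integral $\rho$ on $[z_j,z_{j+1})$ and $\xi(z+d_j)\le\xi(z)$ on this interval. These facts prove (\ref{eq:g}). Applied with $x=0$, they also give $\Phi'(y)=\E\xi(y+Z)\ge1/(8\tau)$.

Claim 3) follows from (\ref{eq:g}), as $\omega=W$ in that case. For large $\tau_0$, (\ref{eq:g}) also gives
\begin{equation}\label{eq:gd}
g(d)\le\rho-12\tau2^{-\tau}.
\end{equation}
Claim 2) follows, because $g(0)=0$ and $0<g'\le1$.

For claim 1), let $r(p)=q^{g(\log p)}$ for $p>0$. We show that $\kappa(p)=(p-1)/(r(p)-1)$ is concave. With $\mu=q^{-y}$, we have $r(p)=f(p\mu)/f(\mu)$, where
\[
f(z)=\exp\Big(-\int_0^1\frac{\xi(-\log\alpha)}{z+\alpha}\,d\alpha\Big).
\]
Suppose first that the numerator of the integrand is the indicator of finitely many disjoint intervals $[\alpha_i,\alpha_i']$. Then
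\[
f(z)=\prod_i\frac{z+\alpha_i}{z+\alpha'_i}=1-\sum_i\frac{h_i}{z+\alpha_i'},
\]
and $h_i>0$ because the zeros and poles interlace. Thus $1/\kappa$ is a sum of reciprocals of positive affine functions of $p$, and $\kappa$ is concave by the concavity of the harmonic mean. In general, cut $[0,1]$ into short intervals, and replace the numerator on each of them by the indicator of a subinterval with the same integral. The resulting functions converge to $f$ pointwise, so $\kappa$ is again concave.

Now take $\beta=\Phi'(y)/(1-q^{-\rho})$. The function
\[
\lambda(p)=\frac{p-1}{R_\beta(p)-1}=\frac{q^\rho+\beta(p-1)}{(q^\rho-1)\beta}
\]
is affine, and $\lambda(1)=1/\Phi'(y)=\kappa(1)$. Since $\beta\ge1/(8\tau)$, (\ref{eq:gd}) gives
\[
\log R_\beta(q^d)\ge\rho-\log(1+8\tau q^{-\tau})\ge g(d),
\]
that is, $\lambda(q^d)\le\kappa(q^d)$. By concavity, $\lambda\le\kappa$ on $[1,q^d]$ and $\lambda\ge\kappa>0$ on $(0,1]$. On both intervals, this means that $r\le R_\beta$. On $(0,1]$, both $R_\beta$ and its denominator are then positive, so $\beta\le1$. Finally, for $x>d$ we have $g(x)\le g(d)+x-d$, and $R_\beta$ is increasing.
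\end{IEEEproof}

We can now prove our main result.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c$ with the following property. Let $0<\rho<n\le m$, and let $C\subseteq F^{m\times n}$ be any code whose redundancy $y$ satisfies (\ref{eq:range}). Then
\[
|B_\rho(C)|\ge|C|\,q^{S(y)-c}.
\]
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:gain}, it suffices to bound $S(y)-G(C)$ from above by an absolute constant. If $n-\rho<\tau_0$, then (\ref{eq:range}) gives $y\le(\rho+\tau_0+2^{\tau_0/2})^2$, and Lemma~\ref{lem:dense} applies. We hence assume $n-\rho\ge\tau_0$. For a large absolute constant $c_0$, define
\[
L(a,b,s)=c_0+2c_2\sum_{i=1}^{a-\rho}2^{-i/8000}+c_2-2^{-s/(8a)}\Big(c_2-c_1\sum_{i=1}^{b-a}2^{-i/8}\Big).
\]
For $s\ge0$, this function is nondecreasing in $s$, at least $c_0$, and bounded by an absolute constant. We claim that every code $C\subseteq F^{a\times b}$ with $\rho\le a\le\min\{b,n\}$ satisfies
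\begin{equation}\label{eq:claim}
G(C)\ge\Phi(y)-L(a,b,s),\qquad\text{where } s=\log|C|,\quad y=ab-s.
\end{equation}
No restriction is placed on $y$ in this claim. The proposition follows from it by transposition and (\ref{eq:Philow}).

We use induction on $a+b$, and then on $|C|$. If $a=\rho$ or $\sqrt y<\rho+\tau_0+3$, then (\ref{eq:claim}) follows from Lemma~\ref{lem:gain} or Lemma~\ref{lem:dense}, together with (\ref{eq:Phiup}). Otherwise, let $k$, $d$, $\tau$, $g$, and $\beta$ be as in Lemma~\ref{lem:pot}. We first show that
\begin{equation}\label{eq:over}
\E(x-d)_+\le c_12^{-(b-a)/8}\,2^{-s/(8a)}.
\end{equation}
This is clear if $d=n$, since $x\le a\le n$. If $d=k-3$, let $\Delta=b-k\ge0$. Then $x-d\le\Delta+3$ and $(y+2)/d\le k+4$, so Lemma~\ref{lem:tail} yields
\[
\E(x-d)_+\le(\Delta+3)2^{5-\Delta}\le c_12^{-\Delta/2}.
\]
Also, $2\Delta\ge(b^2-y)/b=b-a+s/b\ge s/a$, where the last inequality uses $s\le ab$. Thus $4\Delta\ge b-a+s/a$, which proves (\ref{eq:over}).

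If $b>a$, we apply Lemma~\ref{lem:step}, Lemma~\ref{lem:pot}, and the induction hypothesis. Since $|C'|\le|C|$,
\[
G(C)\ge\Phi(y)-\E(x-d)_+-L(a,b-1,s)\ge\Phi(y)-L(a,b,s).
\]

From now on $b=a$, so that $d=k-3$. Let $t=a-\rho\ge\tau\ge\tau_0$, and let $\eta=a-x\ge0$, so that $\log|C'|=s-\eta$. We apply the induction hypothesis to the transpose of $C'$. By Lemma~\ref{lem:step}, (\ref{eq:claim}) holds if some $\beta'\in[0,1]$ satisfies
\[
\E[\log R_{\beta'}(p)-g(x)]\ge\Lambda\df\E L(a-1,a,s-\eta)-L(a,a,s).
\]
From the definition of $L$,
\begin{equation}\label{eq:Lambda}
\Lambda\le-2c_22^{-t/8000}+c_22^{-s/(8a)}-(c_2-c_1)\,\E\,2^{-(s-\eta)/(8(a-1))}.
\end{equation}
By Lemma~\ref{lem:pot} and (\ref{eq:over}), the choice $\beta'=\beta$ succeeds whenever
\begin{equation}\label{eq:goal}
\Lambda\le-c_12^{-s/(8a)}.
\end{equation}
We distinguish four cases, each under the assumption that the earlier ones fail for both $C$ and $C^T$.

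\emph{Case 1: $s/a\ge t/1000$.} Here (\ref{eq:Lambda}) gives $\Lambda\le-c_22^{-s/(8a)}$, so (\ref{eq:goal}) holds.

\emph{Case 2: $\Pr(\eta\ge a/10)\ge1/32$ for $C$ or $C^T$.} Transpose if necessary. As $s/a<t/1000\le(a-1)/1000$, we have $(s-\eta)/(a-1)\le s/a+10^{-3}-\eta/a$. The expectation in (\ref{eq:Lambda}) is thus at least
\[
2^{-s/(8a)}\,2^{-1/8000}\Big(1+\frac{2^{1/80}-1}{32}\Big)\ge(1+10^{-4})\,2^{-s/(8a)}.
\]
Since $c_2=10^5c_1$, (\ref{eq:goal}) holds.

\emph{Case 3: $\Pr(t/5<\eta<a/10)\ge1/32$ for $C$ or $C^T$.} Again transpose if necessary. This case forces $2t<a$, so $\rho>t\ge2W$. We also have $a-k\le s/a<t/1000$. Whenever $t/5<\eta<a/10$, it follows that $x\ge\rho/2$ and
\[
d-x=\eta-3-(a-k)\ge\tau/8 .
\]
We take $\beta'=1/2$, for which $\log R_{1/2}(p)\ge\min\{x_+,\rho\}-2$. By claims 2) and 3) of Lemma~\ref{lem:pot}, (\ref{eq:over}), and (\ref{eq:W}),
\[
\E[\log R_{1/2}(p)-g(x)]\ge(W/16-1)/32-2-c_1\ge c_2\ge\Lambda .
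\]

\emph{Case 4: none of the above.} Then $\Pr(\eta>t/5)<1/16$ for both $C$ and $C^T$. Let $T_{\bv}=\{\bw:\Pr(\bX\bv=\bw)\ge q^{-t/5}\}$, and define $T'_{\bv}$ in the same way for $C^T$. These sets have at most $q^{t/5}$ elements, and $\eta\le t/5$ if and only if $\bX\bv\in T_{\bv}$. By Markov's inequality, the codewords satisfying both conditions of Lemma~\ref{lem:thin} form a subcode $C_1$ with $|C_1|\ge|C|/2$. Since $y\le a^2$, that lemma and (\ref{eq:Phiup}) give
\[
G(C_1)\ge\Phi(y)-c'',\qquad\text{where } c''=c'+4W^2+2.
\]
If $C_2=C\setminus C_1$ is nonempty, the induction hypothesis and the monotonicity of $\Phi$ and $L$ give $G(C_2)\ge\Phi(y)-L(a,a,s)$. For $c_0\ge c''+2$, Lemma~\ref{lem:gain} now yields
\[
G(C)\ge\Phi(y)-1-\tfrac12c''-\tfrac12L(a,a,s)\ge\Phi(y)-L(a,a,s).
\]
This completes the induction.
\end{IEEEproof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove (\ref{eq:main}). As a first consequence, balls in a space of square matrices have nearly the smallest neighborhoods among all sets of their size.

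\begin{proposition}\label{prop:harper}
Let $m=n$, $0<\rho<n$, and $0\le r\le n-\rho$. If $|C|\ge v(r)$, then $|B_\rho(C)|\ge q^{-c}\,v(r+\rho)/4$.
\end{proposition}

\begin{IEEEproof}
By (\ref{eq:ball}), $C$ has a subcode with $q^{r(2n-r)}$ codewords. Its redundancy is $(n-r)^2$, and $S((n-r)^2)=\rho(2n-2r-\rho)$ by (\ref{eq:stair}). This subcode covers at least $q^{(r+\rho)(2n-r-\rho)-c}$ matrices, and we apply (\ref{eq:ball}) again.
\end{IEEEproof}

The same staircase governs constant-dimension codes. Consider the $n$-dimensional subspaces of $F^{n+m}$, with the injection distance $n-\dim(V\cap V')$. Lifting a matrix to its graph preserves distances \cite{SKK08}.

\begin{proposition}\label{prop:cdc}
Let $0<\rho<n\le m\le n+2^{(n-\rho)/2}$, $1\le K\le q^{mn}$, and $y=mn-\log K$. The minimum volume of the union of $K$ balls with injection radius $\rho$ and distinct centers lies between $Kq^{S(y)-c-2}$ and $32Kq^{S(y)}$.
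\end{proposition}

\begin{IEEEproof}
Each center is complementary to more than a quarter of the $m$-dimensional subspaces. Hence at least $K/4$ centers have a common complement, and in suitable coordinates they are liftings of matrices. These matrices form a code with redundancy at least $y$, so the lower bound follows from Proposition~\ref{prop:lower}.

For the upper bound, the whole space has fewer than $4Kq^y$ elements. Now lift the code of Proposition~\ref{prop:upper}. The liftings of the matrices with a given $a\times b$ block all meet one subspace $J$ of dimension $m-a+b$ in dimension $b$. Any subspace within distance $\rho$ of one of them meets $J$ in dimension at least $b-\rho$. The number of such subspaces is at most
\[
{m-a+b\brack b-\rho}{m+n-b+\rho\brack n-b+\rho}<16\,q^{mn-ab+\rho(a+b-\rho)},
\]
and we conclude as in Proposition~\ref{prop:upper}.
\end{IEEEproof}

Table~\ref{table:volume} displays the result for square matrices. As $K$ grows, the minimum volume alternately grows in proportion to $K$ and stays at a constant order of magnitude while $K$ increases by a factor $q^\rho$.

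\begin{table}[!htp]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Redundancy $y=n^2-\log_qK$ & $\log_qU_\rho(K)$ & Centers attaining this order\\
\hline
$0\le y\le\rho^2+2\rho$ & $n^2$ & any code\\
$ab\le y\le ab+\rho$ & $n^2-(a-\rho)(b-\rho)$ & one value on an $a\times b$ block\\
$(a-1)b+\rho\le y\le ab$ & $\log_qK+\rho(a+b-\rho)$ & $\lceil q^{ab-y}\rceil$ values on an $a\times b$ block\\
\hline
\end{tabular}
\caption{The value of $\log_qU_\rho(K)$ for $m=n$, up to an absolute additive constant. Here $\rho<a\le n$ and $b\in\{a-1,a\}$.}\label{table:volume}
\end{center}
\end{table}

\end{document}
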